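\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\OB}{\mathrm{OPT}^{\mathrm{BP}}}
\newcommand{\OL}{\mathrm{OPT}^{\mathrm{L}}}
\newcommand{\LL}{\mathcal L(\mu)}
\newcommand{\lu}{\underline u}

\title{Persuading a Learner by Rotating Labels:\\ Learning Plausibility and the Exact Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In repeated persuasion, a receiver who responds to the track record of each signal can sometimes be made to give the sender more than the Bayesian persuasion value. So far this was known only through examples. We determine exactly what the sender can achieve when it may use any finite number of signals. We show that (1) a joint distribution of the receiver's empirical belief $p$ and the state $\omega$ can be approached in the long run if and only if $\omega$ follows the prior and $\E[\nabla\varphi(p)\cdot(p-e_\omega)]\le\E[\varphi(p)]$ for every smooth $\varphi\ge0$; and (2) the sender's value is obtained by optimizing under this condition, which takes the place of Bayes plausibility. The sender needs only a fixed signaling scheme whose labels rotate slowly, and needs to know neither the receiver's algorithm nor a time horizon. As applications, we show that a learner with unique best responses can be exploited whenever commitment has value. For receivers who care about a posterior mean, we give an explicit linear program for the value when actions are finite. We also give a closed form when the sender prefers higher means, and in that case the optimal policy is perpetual grade inflation. A sender with state-independent utility in $[0,1]$ gains at most $1/e$ over the classic model, and this is tight.
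\end{abstract}

\section{Introduction}
The theory of Bayesian persuasion \citep{kamenica} starts from a description of what is feasible. A sender facing a Bayesian receiver can induce exactly those distributions of posteriors that average to the prior. This condition, Bayes plausibility, turns the design of a signaling scheme into an optimization problem over beliefs.

Many receivers never see the signaling scheme. They find out what a signal means by looking at what followed it in the past. \citet{chenlin} model such receivers by algorithms that approximately best respond to the empirical distribution of the state under each signal. Under a condition on the receiver's utility, they show that the sender can approach the classic value. They also give an instance where the sender exceeds it, and ask under what conditions this cannot happen. Further instances were found by \citet{linchen} and \citet{jain}. These works leave open how much the sender can get and how to get it.

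In this work, we find the counterpart of Bayes plausibility for such receivers and use it to answer these questions. The following example shows the main phenomenon.

\begin{example}\label{ex:school}
In each round a school (sender) grades a student, who is strong ($\omega=1$) with probability $q\in(0,1)$ and weak ($\omega=0$) otherwise. An employer (receiver) sees the grade and offers a wage $a\in[0,1]$. The employer's utility is $1-(a-\omega)^2$ and the school's is $a$. A Bayesian employer pays the posterior probability of a strong student, so every grading scheme gives the school exactly $q$.

Suppose instead that the employer pays the fraction of strong students among past holders of the grade. The school divides time into phases. In each phase it gives strong students a fresh grade, and gives weak students the grade that strong students had in the previous phase. Strong students earn about $1$. The wage of weak students declines from $1$ to $q$ during the phase, as they dilute the record of their grade. The average wage is
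\[
q+\int_q^1\frac q\tau\,d\tau=q+q\ln\frac1q .
\]
For $q=0.3$ this is about $0.66$. Finitely many grades come arbitrarily close to this value: if phases lengthen at a slow geometric rate, a grade that has rested long enough is almost as good as new. Our results imply that no strategy does better.
\end{example}

\paragraph{\bf Which beliefs can be induced}
A learner's belief $p$ need not be the true conditional distribution of the state $\omega$, so we have to describe their joint distribution. Our first main result (Theorem~\ref{thm:beliefs}) is that, apart from $\omega$ following the prior, the only long-run restriction is
\begin{equation}\label{eq:intro}
\E\big[\nabla\varphi(p)\cdot(p-e_\omega)\big]\le\E\big[\varphi(p)\big]\qquad\text{for every smooth }\varphi\ge0,
\end{equation}
where $e_\omega$ is the belief that is certain of $\omega$. We call this condition \emph{learning plausibility}. For a Bayesian receiver the left side is zero, so \eqref{eq:intro} says exactly how miscalibrated a learner can be made. Every learning-plausible distribution can be approached by running one fixed scheme and slowly permuting the names of its signals. We call this idea \emph{rotation}.

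\paragraph{\bf How much the sender can get}
Our second main result (Theorem~\ref{thm:value}) is that optimizing under \eqref{eq:intro} gives the sender's value. One rotation strategy comes within $\eps$ of this value against all learners in the class. If best responses are unique, no strategy exceeds it against any of them. In general, no strategy exceeds it against Hannan's algorithm. The same holds against Exponential Weights in almost every instance with finitely many actions.

\paragraph{\bf Application: when and how to exploit a learner}
The characterization has four consequences.
\begin{itemize}
\item With unique best responses, the sender beats the classic value unless every optimal classic scheme is already a cheap-talk equilibrium. If the sender's utility is also state-independent, it beats the classic value \emph{if and only if} that value falls short of the utility of its favorite inducible action (Theorem~\ref{thm:smooth}).
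\item If the receiver has finitely many actions and cares about a posterior mean, then, barring degenerate ties, the value is a small linear program for every sender utility. It is the classic program with its constraints added together in pairs (Theorem~\ref{thm:lp}).
\item If the sender wants a high posterior mean, it should report the state exactly, on a scale that is inflated forever. The receiver's estimate then follows the Hardy--Littlewood transform of the prior (Theorem~\ref{thm:sort}).
\item For state-independent utility in $[0,1]$, a classic value of $q$ can be raised to at most $q+q\ln(1/q)$, for any states and actions (Theorem~\ref{thm:gap}). So Example~\ref{ex:school} is extremal.
\end{itemize}

\subsection{Related Works}
The closest works are the three cited above. Besides their example, \citet{linchen} prove quantitative guarantees for the sender against no-regret receivers, and show that a no-swap-regret receiver holds the sender to the classic value. \citet{jain} show that calibration tests lead to the persuasion value, and that mean-based receivers yield at least this value and sometimes more. \citet{sood} study a frequentist receiver who samples from a fixed scheme, and recover the classic value for large samples. To our knowledge, the feasible set and the optimal value against empirical learners have not been characterized before.

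Mean-based learners were introduced by \citet{braverman}, whose auctions make a succession of arms attractive and then exploit them. For normal-form games, \citet{deng} express the optimal payoff against such learners as a control problem, and \citet{arunachaleswaran} study the convex hull of its outcomes. The paths we use for a single signal are the trajectories of these papers. Finite-horizon planning in general games is NP-hard \citep{assos,su}. \citet{guruganesh} solve the control problem for linear contracts by a ``free fall'', which resembles the life of one grade in Example~\ref{ex:school}. They also show that the principal's advantage vanishes when the horizon is sufficiently uncertain. Persuasion differs in that the sender cannot choose the states, but can distribute them among several records. Rotation uses this freedom to keep the whole advantage, up to $\eps$, at all large horizons simultaneously.

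We use several classical tools. Describing trajectories by linear inequalities on occupation measures comes from optimal control \citep{vinter}, and we prove the version we need. Perturbing empirical counts is due to \citet{hannan}. The transform of \citet{hardy} is known as the largest possible law of the maximum of a martingale with a given terminal law \citep{blackwell,dubins}, and the proofs of Theorems~\ref{thm:sort} and~\ref{thm:gap} follow the pattern of those maximal inequalities. For posterior-mean persuasion of a Bayesian, see \citet{gentzkow}, \citet{kolotilin} and \citet{dworczak}. \citet{chan} explain grade inflation by a different mechanism, as a signaling equilibrium with Bayesian employers.

\section{Model: Empirically Learning Agent}\label{sec:model}
There is a finite set $\Omega$ of states with a prior $\mu\in\Delta(\Omega)$ of full support. The action set $A$ is a compact metric space, possibly finite. The sender's and the receiver's utilities $u,v:A\times\Omega\to[0,1]$ are continuous.

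For $x\in\R^\Omega$, let $|x|$ be the $\ell_1$ norm. For nonzero $x\ge0$ let $[x]=x/|x|$, and set $[0]=\mu$. We extend functions of the state linearly, so that $v(a,x)=\sum_\omega x(\omega)v(a,\omega)$. Let $\BR(x)=\arg\max_a v(a,x)$. An action $a$ is a \emph{$\gamma$-best response} to a belief $p$ if $v(a,p)\ge\max_{a'}v(a',p)-\gamma$. We assume throughout that there are no duplicate actions.

\begin{assumption}\label{as:dup}
If $a\ne a'$, then $v(a,\cdot)\ne v(a',\cdot)$.
\end{assumption}

It follows that $\BR(x)$ is a singleton for Lebesgue-almost every $x$. Indeed, the convex function $\max_a v(a,x)$ is differentiable almost everywhere, and $v(a,\cdot)$ is a subgradient at $x$ for each $a\in\BR(x)$.

A static signaling scheme is a list of nonzero vectors $x_1,\dots,x_J\ge0$ with sum $\mu$, where $x_j(\omega)$ is the joint probability of signal $j$ and state $\omega$. The classic value $\OB(\mu)$ is the maximum of $\sum_j\max_{a\in\BR(x_j)}u(a,x_j)$ over such schemes.

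\paragraph{\bf Repeated interaction}
A \emph{sender strategy} specifies a finite signal set $S$ and a possibly randomized, history-dependent rule for sending signals. In round $t=1,2,\dots$, a fresh state $\omega^t\sim\mu$ is drawn, and the sender observes it and sends $s^t\in S$. The receiver chooses $a^t$ using $s^t$, the past, and fresh randomness. Let
\[
x^t_s=\sum_{\tau<t:\ s^\tau=s}e_{\omega^\tau},\qquad x^t=x^t_{s^t},\qquad p^t=[x^t].
\]
We call $x^t_s$ the \emph{record} of signal $s$, and $p^t$ the \emph{empirical belief}. Note that each value of $|x^t|$ occurs in at most $|S|$ rounds.

\paragraph{\bf Receiver's behavior}
\begin{definition}
A receiver algorithm is an \emph{empirical learner} if, for every sender strategy,
\[
\E\big[\max_a v(a,x^t)-v(a^t,x^t)\big]=o(t).
\]
\end{definition}
This includes all empirical $(\gamma_t,\delta_t)$-best-responding algorithms of \citet{chenlin} with $\gamma_t,\delta_t\to0$. These play a $\gamma_t$-best response to $p^t$ with probability at least $1-\delta_t$ whenever $x^t\ne0$.

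\begin{example}\label{ex:learners}
The following algorithms are empirical learners.
\begin{itemize}
\item Hannan's algorithm best responds to $x^t+\sqrt{|x^t|}\,\xi$, for a fresh uniform $\xi\in[0,1]^\Omega$. The gap in the definition is at most $|\Omega|\sqrt t$.
\item Exponential Weights, for finite $A$, plays $a$ with probability proportional to $\exp(v(a,x^t)/b_t)$. Here $b_t>0$ is nondecreasing, $b_t\to\infty$ and $b_t=o(t)$. The expected gap is at most $b_t\ln|A|$.
\item A Bayesian who believes that the scheme is fixed, with an independent Dirichlet prior on the state distribution under each signal, best responds to $x^t$ plus a bounded vector. The gap is bounded.
\end{itemize}
\end{example}

We single out two classes of instances. An instance is \emph{smooth} if $\BR(p)$ is a singleton for every belief $p$, as in Example~\ref{ex:school}. It is \emph{nondegenerate} if $A$ is finite and, for every belief $p$ and $a\in\BR(p)$, the vectors $v(a',\cdot)-v(a,\cdot)$ with $a'\in\BR(p)\setminus\{a\}$ are linearly independent when restricted to the support of $p$. For finite $A$, almost every $v$ is nondegenerate. Generically all matrices of such differences have full rank, and a full-rank matrix with $p$ in its kernel has independent rows.

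\paragraph{\bf Sender's objective}
Let $U_T=\frac1T\sum_{t\le T}\E[u(a^t,\omega^t)]$. Let $P_T$ be the distribution of $(p^t,\omega^t)$ when $t$ is uniform on $\{1,\dots,T\}$. Define
\[
\lu(p,\omega)=\min_{a\in\BR(p)}u(a,\omega).
\]
Since $\BR$ has a closed graph, $\lu$ is lower semicontinuous, and it is continuous in smooth instances.

For a finite measure $\nu$ on $\Delta(\Omega)\times\Omega$ we write $\nu(f)=\int f\,d\nu$. Weak convergence of such measures is metrized by $d(\nu,\nu')=\sup_f|\nu(f)-\nu'(f)|$. The supremum is over \emph{test functions}, namely those with $|f|\le1$ that are $1$-Lipschitz in $p$.

\section{Main Result: Learning Plausibility}\label{sec:main}
A \emph{potential} is a continuously differentiable $\varphi:\R^\Omega\to\R$ that is nonnegative on $\Delta(\Omega)$. Put
\[
D\varphi(p,\omega)=\varphi(p)+\nabla\varphi(p)\cdot(e_\omega-p).
\]
The function $\Phi(x)=|x|\varphi([x])$ on $\R^\Omega_+$ is nonnegative and Lipschitz. For $x\ne0$ it satisfies
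\begin{equation}\label{eq:deriv}
\partial_\omega\Phi(x)=D\varphi([x],\omega).
\end{equation}

\begin{definition}
A distribution $P$ on $\Delta(\Omega)\times\Omega$ is \emph{learning plausible} if its marginal on $\Omega$ is $\mu$ and $P(D\varphi)\ge0$ for every potential $\varphi$. Let $\LL$ be the set of these distributions, and let
\[
\OL(\mu)=\sup_{P\in\LL}P(\lu).
\]
\end{definition}

The rotation strategies in the next two theorems are defined in Section~\ref{sec:rotation}. They depend only on the round number and the current state.

\begin{theorem}[Beliefs]\label{thm:beliefs}
\leavevmode
\begin{enumerate}
\item[(i)] For every sender strategy and every receiver, each limit point of $(P_T)$ belongs to $\LL$.
\item[(ii)] For every $P\in\LL$ and $\eps>0$, some rotation strategy satisfies $\limsup_T d(P_T,P)\le\eps$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Value]\label{thm:value}
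\leavevmode
\begin{enumerate}
\item[(i)] For every $\eps>0$, some rotation strategy satisfies $\liminf_T U_T\ge\OL(\mu)-\eps$ against every empirical learner.
\item[(ii)] Every sender strategy satisfies $\limsup_T U_T\le\OL(\mu)$ in each of the following cases:
\begin{enumerate}
\item[(a)] the instance is smooth and the receiver is any empirical learner;
\item[(b)] the instance is arbitrary and the receiver uses Hannan's algorithm;
\item[(c)] the instance is nondegenerate and the receiver uses Exponential Weights.
\end{enumerate}
\end{enumerate}
\end{theorem}

By (i) and (ii)(b), $\OL(\mu)$ is in every instance the supremum of what the sender can guarantee against empirical learners.

\paragraph{Overview of the Proofs}
The record of a signal traces an increasing path in $\R^\Omega_+$. Along this path $D\varphi$ integrates to the final value of $\Phi$, which is nonnegative. This is why learning plausibility is necessary. Sufficiency takes two steps. A separation argument shows that each learning-plausible distribution is close to one generated by finitely many paths whose endpoints add up to $\mu$. The sender cannot simply follow these paths, because they may call for states in an order in which states do not arrive. Rotation solves this by running staggered copies of the paths, whose combined demand for states is $\mu$ in every round. For the upper bounds with discontinuous best responses, we show that the receiver's noise can be absorbed into the path.

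\subsection{Main Idea: Rotation}\label{sec:rotation}
A \emph{curve} is a Lipschitz, coordinatewise nondecreasing map $x:[0,1]\to\R^\Omega_+$ with $x(0)=0$. Its measure $\nu_x$ is given by
\[
\nu_x(f)=\int_0^1 f\big([x(\tau)],x'(\tau)\big)\,d\tau ,
\]
where $f$ is extended linearly in the state. The marginal of $\nu_x$ on $\Omega$ is the endpoint $x(1)$. Scaling a curve scales its measure.

A \emph{path} is a piecewise linear curve, and a \emph{plan} is a finite family of paths. The \emph{total} of a family of curves is the sum of their endpoints, and its measure is the sum of their measures. By \eqref{eq:deriv}, $\nu_x(D\varphi)=\Phi(x(1))\ge0$. Hence the measure of a family with total $\mu$ lies in $\LL$.

\begin{lemma}\label{lem:curves}
A finite family of curves with total $X$ and measure $\nu$ satisfies $\nu(\lu)\le\OL(\mu)\max_\omega\frac{X(\omega)}{\mu(\omega)}$.
\end{lemma}
\begin{proof}
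Let $c$ be the maximum, which we may assume is positive. Add a straight path to $c\mu-X$ and scale all curves by $1/c$. The resulting measure lies in $\LL$, and $\lu\ge0$.
\end{proof}

Now fix a plan with total $\mu$ and $J$ nonzero paths. Let $z_{j,1},\dots,z_{j,M}\ge0$ be the successive increments of path $j$, padded with zeros to a common length $M$. Then $\sum_{j,i}z_{j,i}=\mu$, so the increments form a static signaling scheme.

\begin{definition}[Rotation]
Let $r>1$ and let $K\ge M$ be an integer. Phase $\ell=0,1,\dots$ consists of the rounds with $r^\ell\le t<r^{\ell+1}$. The \emph{rotation strategy} has signal set $\{1,\dots,J\}\times\mathbb Z_K$. In phase $\ell$ and state $\omega$, it draws $(j,i)$ with probability $z_{j,i}(\omega)/\mu(\omega)$ and sends the signal $(j,\ \ell-i \bmod K)$.
\end{definition}

Thus each signal receives the increments of one path in $M$ consecutive phases, rests for $K-M$ phases, and starts again.

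\begin{lemma}\label{lem:rotation}
Let $\nu$ be the measure of the plan and let $0<\eps\le\frac12$. Set $r=1+\eps/M$ and $K=M+\lceil\frac{4M}\eps\ln\frac1\eps\rceil$. Then $\limsup_T d(P_T,\nu)\le10\eps$. Moreover, there is $c>0$ with $\Pr[\,|x^t|\ge ct\,]\to1$.
\end{lemma}
\begin{proof}
Set $z_{j,i}=0$ for $M<i\le K$, and read the second index modulo $K$. Let $n_j=\sum_i|z_{j,i}|$, so that $\sum_jn_j=1$.

Write a round of phase $\ell$ as $t=r^\ell+\theta\Lambda$, where $\Lambda=r^\ell(r-1)$ and $\theta\in[0,1)$. The signal that currently stands for $(j,i)$ stood for $(j,i-k)$ in phase $\ell-k$, which had $r^{-k}\Lambda+O(1)$ rounds. Its expected record is therefore $\Lambda X_{j,i}(\theta)+o(t)$, where
\[
X_{j,i}(\theta)=\theta z_{j,i}+\sum_{k\ge1}r^{-k}z_{j,i-k}.
\]
Each coordinate of the record is a sum of independent indicators, so its variance is at most $t$. Also $\Lambda\ge t(r-1)/r$ and $|X_{j,i}(\theta)|\ge r^{-K}n_j$. Chebyshev's inequality now gives the last claim of the lemma.

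The current triple $(j,i,\omega)$ has probability $z_{j,i}(\omega)$ and is independent of the records. So, uniformly over test functions $f$,
\[
\E f(p^t,\omega^t)=F(\theta)+o(1),\qquad F(\theta)=\sum_{j,i}f\big([X_{j,i}(\theta)],z_{j,i}\big).
\]
The functions $F$ are uniformly Lipschitz, so averages over complete phases tend uniformly to $\int_0^1F$. The unfinished phase contains at most a fraction $\eps+o(1)$ of the first $T$ rounds. Hence $|P_T(f)-\int_0^1F|\le2\eps+o(1)$.

It remains to compare $\int_0^1F$ with
\[
\nu(f)=\sum_{j}\sum_{i\le M}\int_0^1f\big([Y_{j,i}(\theta)],z_{j,i}\big)\,d\theta,\qquad Y_{j,i}(\theta)=\theta z_{j,i}+\sum_{k=1}^{i-1}z_{j,i-k}.
\]
We drop the indices of $X$ and $Y$. The terms with $k<i$ contribute at most $(1-r^{-M})|Y|\le\eps|Y|$ to $|X-Y|$. A term with $k\ge i$ vanishes unless $k>K-M$, and each increment recurs with period $K$. Since $\ln r\ge\eps/(2M)$, we have $r^{-(K-M)}\le\eps^2$. These terms thus contribute at most $n_j\eps^2/(1-\eps^2)\le2\eps^2n_j$. For $Y\ne0$ we obtain
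\[
\big|[X]-[Y]\big|\le\frac{2|X-Y|}{|Y|}\le2\eps+\frac{4\eps^2n_j}{|Y|}.
\]
This is at most $6\eps$ where $|Y|\ge\eps n_j$. The remaining part of path $j$ has measure $\eps n_j$, and there the two values of $f$ differ by at most $2$. So $|\int_0^1F-\nu(f)|\le8\eps$.
\end{proof}

\subsection{Lower Bounding: Proofs of Theorems \ref{thm:beliefs}(ii) and \ref{thm:value}(i)}
We first show that potentials account for all linear inequalities satisfied by paths.

\begin{lemma}\label{lem:potential}
Let $f$ be continuous with $\nu_x(f)\le0$ for every path $x$. For every $\eps>0$ there is a potential $\varphi$ with $f+D\varphi\le\eps$ on $\Delta(\Omega)\times\Omega$.
\end{lemma}
\begin{proof}
Let $B=\max|f|$. For $x\in\R^\Omega_+$, let $W(x)$ be the supremum of the integral of $f$ over paths ending at $x$. Then $-B|x|\le W(x)\le0$, and $W$ is positively homogeneous. Appending a segment to a path shows that
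\begin{equation}\label{eq:dp}
W(x+hz)\ge W(x)+\int_0^hf([x+\theta z],z)\,d\theta\qquad(z\ge0,\ h\ge0).
\end{equation}
So $W(x)+B|x|$ is nondecreasing and homogeneous. It is therefore continuous on the open orthant, because all points near a positive $x$ lie between $(1-\delta)x$ and $(1+\delta)x$.

Let $\xi$ have a smooth density with compact support in $(0,1)^\Omega$. Extend $W$ by zero outside the orthant, and for $\delta>0$ define $\varphi(p)=-\E W(p+\delta\xi)$. This is a convolution with a smooth kernel and is nonnegative, so it is a potential. By homogeneity, $\Phi(x)=-\E W(x+\delta|x|\xi)$.

Replacing a belief $p$ by $p+he_\omega$ adds $h(e_\omega+\delta\xi)\ge0$ to the argument of $W$. Apply \eqref{eq:dp}, divide by $h$, and let $h\downarrow0$. By \eqref{eq:deriv},
\[
D\varphi(p,\omega)\le-\E f\big([p+\delta\xi],\,e_\omega+\delta\xi\big).
\]
As $\delta\to0$, the right side tends to $-f(p,\omega)$ uniformly.
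\end{proof}

\begin{lemma}\label{lem:dense}
The measures of plans with total $\mu$ are dense in $\LL$. Consequently, $\OL(\mu)$ is the supremum of $\nu(\lu)$ over these measures.
\end{lemma}
\begin{proof}
The measures of all plans form a convex cone. Suppose that $P\in\LL$ is outside its weak closure. By the Hahn--Banach theorem, some continuous $f$ has $P(f)>0$ and $\nu_x(f)\le0$ for every path. Lemma~\ref{lem:potential} gives $P(f)\le\eps-P(D\varphi)\le\eps$ for every $\eps>0$, a contradiction.

So there are plans with measures $\nu_n\to P$. Their totals $X_n$ tend to $\mu$, and hence $c_n=\max_\omega X_n(\omega)/\mu(\omega)\to1$. Add a straight path to $c_n\mu-X_n$ and scale by $1/c_n$. The new plans have total $\mu$, and their measures still tend to $P$. The second statement follows because $\nu\mapsto\nu(\lu)$ is lower semicontinuous.
\end{proof}

Lemmas~\ref{lem:rotation} and~\ref{lem:dense} prove Theorem~\ref{thm:beliefs}(ii).

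\begin{proof}[Proof of Theorem~\ref{thm:value}(i)]
Choose $P\in\LL$ with $P(\lu)\ge\OL(\mu)-\eps$. The Lipschitz functions $\min_{p'}\{\lu(p',\omega)+n|p-p'|\}$ increase to $\lu$ as $n\to\infty$. So there is a Lipschitz $g$ with $0\le g\le\lu$ and $P(g)\ge\OL(\mu)-2\eps$. Take a rotation strategy from Lemma~\ref{lem:rotation} with $\liminf_TP_T(g)\ge\OL(\mu)-3\eps$.

There is $\gamma>0$ such that every $\gamma$-best response $a$ to any $p$ has $u(a,\omega)\ge g(p,\omega)-\eps$ for all $\omega$. Otherwise compactness would give $p$, $\omega$ and $a\in\BR(p)$ with $u(a,\omega)\le g(p,\omega)-\eps$, contradicting $g\le\lu$.

If $|x^t|\ge ct$ and $a^t$ is not a $\gamma$-best response to $p^t$, then $\max_av(a,x^t)-v(a^t,x^t)\ge\gamma ct$. For an empirical learner this event has probability $o(1)$, by Markov's inequality. Since $\Pr[\,|x^t|\ge ct\,]\to1$, we get $\E u(a^t,\omega^t)\ge\E g(p^t,\omega^t)-\eps-o(1)$. Hence $\liminf_TU_T\ge\OL(\mu)-4\eps$, and rescaling $\eps$ finishes the proof.
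\end{proof}

\subsection{Upper Bounding: Proofs of Theorems \ref{thm:beliefs}(i) and \ref{thm:value}(ii)}
\begin{proof}[Proof of Theorem~\ref{thm:beliefs}(i)]
Each $P_T$ has marginal $\mu$. Fix a potential $\varphi$. On every history,
\[
0\le\sum_{s\in S}\Phi(x_s^{T+1})=\sum_{t\le T}\big(\Phi(x^t+e_{\omega^t})-\Phi(x^t)\big)=\sum_{t\le T}\int_0^1D\varphi([x^t+\theta e_{\omega^t}],\omega^t)\,d\theta .
\]
The belief in the integral is within $2/(|x^t|+1)$ of $p^t$. The function $D\varphi$ is bounded and uniformly continuous, and for each $N$ at most $N|S|$ rounds have $|x^t|<N$. So the last sum is $\sum_{t\le T}D\varphi(p^t,\omega^t)+o(T)$, uniformly over histories. Thus $\liminf_TP_T(D\varphi)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}(ii)]
\emph{Case (a).} Fix $\eps>0$. By compactness and uniqueness of best responses, there is $\gamma>0$ such that $|u(a,\omega)-\lu(p,\omega)|\le\eps$ whenever $a$ is a $\gamma$-best response to $p$. At most $\eps T+|S|$ rounds have $|x^t|\le\eps T/|S|$. Among the other rounds up to $T$, the expected number without a $\gamma$-best response is $o(T)$, by Markov's inequality. Since $\eps$ is arbitrary,
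\begin{equation}\label{eq:smooth}
U_T-P_T(\lu)\to0 .
\end{equation}
The claim follows from Theorem~\ref{thm:beliefs}(i), since $\lu$ is continuous and the set of distributions is compact.

\emph{Case (b).} Given $x^t\ne0$ and $\omega^t$, the sender's expected utility in round $t$ is $H(x^t,\omega^t)$, where
\[
H(x,\omega)=\E_\xi\,\lu\big([x+\sqrt{|x|}\,\xi],\omega\big).
\]
This uses that best responses are unique almost everywhere.

Fix a history of $T$ rounds, and let $X=\sum_{t\le T}e_{\omega^t}$. Consider a signal with successive records $0=x_0,x_1,\dots,x_n$. For a fixed $\xi$, form the path that moves, for $N=0,\dots,n-1$,
\[
x_N+\sqrt N\,\xi\ \longrightarrow\ x_{N+1}+\sqrt N\,\xi\ \longrightarrow\ x_{N+1}+\sqrt{N+1}\,\xi .
\]
Let $N\ge1$ and $x_{N+1}=x_N+e_\omega$. Shifting $\xi$ by $\theta e_\omega/\sqrt N$, with $\theta\in[0,1]$, changes its law by at most $1/\sqrt N$ in total variation. So the integral of $\lu$ over the first move, averaged over $\xi$, is at least $H(x_N,\omega)-1/\sqrt N$. The second move contributes a nonnegative amount.

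The paths of all signals form a plan whose total exceeds $X$ by at most $\sqrt{|S|T}$ in each coordinate. By Lemma~\ref{lem:curves},
\[
\sum_{t\le T:\ x^t\ne0}H(x^t,\omega^t)\le\OL(\mu)\max_\omega\frac{X(\omega)}{\mu(\omega)}+O\big(\sqrt{|S|T}\big).
\]
The maximum has expectation $T+O(\sqrt T)$, and at most $\min\{|S|,T\}$ rounds have $x^t=0$. Hence $U_T\le\OL(\mu)+O(\sqrt{|S|/T})$.\footnote{If the algorithm instead best responds exactly whenever $|x^t|<\sqrt t$, the argument is affected in at most $|S|(\sqrt T+1)$ rounds. This variant belongs to the class of \citet{chenlin}, with $\gamma_t=|\Omega|t^{-1/4}$ and $\delta_t=0$. So $\OL(\mu)$ is also the sender's best guarantee against their class.}

\emph{Case (c)} is proved in Appendix~\ref{app:hedge}.
\end{proof}

\section{Application: When and How to Exploit a Learning Agent}\label{sec:app}

\subsection{In smooth instances, the sender gains whenever commitment has value}
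In a smooth instance, a static scheme $x_1,\dots,x_J$ with posteriors $p_j=[x_j]$ is a \emph{cheap-talk equilibrium} if $x_j(\omega)>0$ implies $\lu(p_j,\omega)\ge\lu(p_k,\omega)$ for all $k$. A sender would follow such a scheme without commitment.

\begin{theorem}\label{thm:smooth}
In a smooth instance, $\OL(\mu)\ge\OB(\mu)$, and the following hold.
\begin{enumerate}
\item[(i)] $\OL(\mu)$ is the infimum of $\lambda\cdot\mu$ over $\lambda\in\R^\Omega$ and potentials $\varphi$ such that $\lambda(\omega)\ge\lu(p,\omega)+D\varphi(p,\omega)$ for all $p$ and $\omega$.
\item[(ii)] If $\OL(\mu)=\OB(\mu)$, then every optimal static scheme is a cheap-talk equilibrium.
\item[(iii)] If $u$ is state-independent, then $\OL(\mu)=\OB(\mu)$ if and only if $\OB(\mu)=\max_p\lu(p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
A static scheme is a plan of straight paths, so $\OL(\mu)\ge\OB(\mu)$.

(i) Integrating the constraint against $P\in\LL$ gives $P(\lu)\le\lambda\cdot\mu$. Conversely, let $V(X)$ be the supremum of $\nu(\lu)$ over plans with total $X$. This function is finite, homogeneous and superadditive, hence concave. By Lemma~\ref{lem:dense}, $V(\mu)=\OL(\mu)$. As $\mu$ is interior, there is $\lambda$ with $V(X)\le\lambda\cdot X$ for all $X\ge0$, with equality at $\mu$. Lemma~\ref{lem:potential}, applied to $\lu(p,\omega)-\lambda(\omega)$, shows that $\lambda+\eps\mathbf 1$ is feasible for every $\eps>0$.

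(ii) Take an optimal scheme $x_1,\dots,x_J$ and any vectors $z_0,z_1,\dots,z_J\ge0$ with sum $\mu$. For $j\ge1$, let path $j$ have increments $(1-\eps)x_j$ and then $\eps z_j$. Add a straight path to $\eps z_0$. This plan has total $\mu$. On the second segment of path $j$ the belief is $p_j+O(\eps)$. By continuity, the plan has value
\[
(1-\eps)\OB(\mu)+\eps\Big(\lu([z_0],z_0)+\sum_{j\ge1}\lu(p_j,z_j)\Big)+o(\eps).
\]
So $\OL(\mu)=\OB(\mu)$ implies
\begin{equation}\label{eq:deviation}
\lu([z_0],z_0)+\sum_{j\ge1}\lu(p_j,z_j)\le\OB(\mu)=\sum_{j\ge1}\lu(p_j,x_j).
\end{equation}
Take $z_0=0$, and obtain $z_1,\dots,z_J$ from $x_1,\dots,x_J$ by moving the mass $x_j(\omega)$ from signal $j$ to signal $k$. This gives the equilibrium condition.

(iii) Suppose that the two values agree. By (ii), all $\lu(p_j)$ are equal, so they equal $\OB(\mu)$. For any belief $p$, let $z_0$ be a small positive multiple of $p$. Then \eqref{eq:deviation} gives $\lu(p)\le\OB(\mu)$. The converse holds because $\OL(\mu)\le\max_p\lu(p)$.
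\end{proof}

\subsection{A linear program for posterior-mean problems}
An instance is a \emph{posterior-mean} instance if $v(a,\omega)=\alpha(a)+\beta(a)y(\omega)+v_0(\omega)$ for a nonconstant \emph{score} $y\in\R^\Omega$. Best responses to $p$ then depend only on the \emph{mean} $y\cdot p$. Every instance with two states has this form. The sender's utility is unrestricted.

Suppose that the instance is also nondegenerate. Let the \emph{knots} $\kappa_0<\dots<\kappa_n$ be the scores of the states, together with the means at which the best response changes. Inside the \emph{cell} $[\kappa_{i-1},\kappa_i]$ there is a unique best response $a_i$. Nondegeneracy implies that each state has a unique best response. It also implies that at most two actions tie at any mean $\kappa$, since their payoff differences are multiples of $y-\kappa\mathbf 1$. Thus every best response at a knot is the action of an adjacent cell. Define $L_i,R_i\in\R^\Omega$ by
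\[
L_i(\omega)=\frac{y(\omega)-\kappa_{i-1}}{\kappa_i-\kappa_{i-1}},\qquad R_i(\omega)=\frac{\kappa_i-y(\omega)}{\kappa_i-\kappa_{i-1}} .
\]
The classic value $\OB(\mu)$ is the maximum of $\sum_iu(a_i,\pi_i)$ over $\pi_1,\dots,\pi_n\in\R^\Omega_+$ with sum $\mu$, subject to $L_i\cdot\pi_i\ge0$ and $R_i\cdot\pi_i\ge0$. These constraints say that the mean of signal $i$ lies in cell $i$. Against a learner, only certain sums of them have to hold.

\begin{theorem}\label{thm:lp}
In a nondegenerate posterior-mean instance,
\begin{align}
\OL(\mu)=\max\ &\sum_{i=1}^nu(a_i,\pi_i)\nonumber\\
\text{s.t. }\ &\pi_1,\dots,\pi_n\in\R^\Omega_+,\quad \textstyle\sum_i\pi_i=\mu,\nonumber\\
&L_i\cdot\pi_i+R_{i+1}\cdot\pi_{i+1}\ge0\qquad(i=0,\dots,n),\label{eq:hat}
\end{align}
where terms with index $0$ or $n+1$ are omitted.
\end{theorem}

Since $n<|A|+|\Omega|$, for rational data we can compute the value, and decide whether it exceeds $\OB(\mu)$, in polynomial time.

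\begin{proof}
We first bound $\OL(\mu)$ from above. Take a plan with total $\mu$ and measure $\nu$. The mean is monotone along each segment. So we can subdivide the paths and assign each segment to a closed cell that contains its means. Let $\pi_i$ be the sum of the increments assigned to cell $i$. Since $a_i$ is a best response throughout the closed cell, $\nu(\lu)\le\sum_iu(a_i,\pi_i)$.

Let $h_i$ be the function that is affine on each cell, equals $1$ at $\kappa_i$, and equals $0$ at the other knots. The function $|x|\,h_i(y\cdot[x])$ is continuous and nonnegative. It equals $L_i\cdot x$ over cell $i$, equals $R_{i+1}\cdot x$ over cell $i+1$, and vanishes elsewhere. Summing its increments along all paths gives \eqref{eq:hat}. The upper bound now follows from Lemma~\ref{lem:dense}.

For the lower bound, let $\pi$ be feasible. By the \emph{stock} of a plan at a knot we mean the sum of $|x|$ over path endpoints $x$ whose mean is that knot. Stock is divisible, because a path can be replaced by two scaled copies without changing the measure. For each pair $(i,\omega)$ we define an operation on plans, based on the identities
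\[
R_i(\omega)+L_i(\omega)=1,\qquad R_i(\omega)\kappa_{i-1}+L_i(\omega)\kappa_i=y(\omega).
\]
\begin{itemize}
\item If $y(\omega)>\kappa_i$, then $R_i(\omega)<0$. Take stock $-R_i(\omega)\pi_i(\omega)$ from $\kappa_{i-1}$. Extend these paths in direction $e_\omega$, in proportion to their masses, by a total of $\pi_i(\omega)$. By the identities, they cross cell $i$ and become stock $L_i(\omega)\pi_i(\omega)$ at $\kappa_i$.
\item If $y(\omega)<\kappa_{i-1}$, proceed symmetrically from $\kappa_i$ to $\kappa_{i-1}$.
\item If $y(\omega)\in\{\kappa_{i-1},\kappa_i\}$, add a straight path to $\pi_i(\omega)e_\omega$. Here $\BR(e_\omega)=\{a_i\}$.
\end{itemize}
These cases are exhaustive because all scores are knots. Each operation adds $\pi_i(\omega)e_\omega$ to the total and $u(a_i,\omega)\pi_i(\omega)$ to the integral of $\lu$. It changes the stock at $\kappa_i$ by $L_i(\omega)\pi_i(\omega)$ and the stock at $\kappa_{i-1}$ by $R_i(\omega)\pi_i(\omega)$.

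Start with straight paths that provide enough stock at every knot to perform all operations once, and let $X_0$ be their total. By \eqref{eq:hat}, a full pass through the operations does not reduce the stock at any knot. So we can make $N$ passes for any $N$, reaching the total $X_0+N\mu$. Lemma~\ref{lem:curves} gives
\[
N\sum_iu(a_i,\pi_i)\le\OL(\mu)\Big(N+\max_\omega\frac{X_0(\omega)}{\mu(\omega)}\Big).
\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

We remark on the two-state, two-action example in which \citet{chenlin} obtain $5/8$ against exact empirical best response, compared with a classic value of $1/2$. There $n=2$, and the constraints \eqref{eq:hat} for $i=0,2$ are the two obedience constraints, so $\OL(\mu)=1/2$. Their gain therefore depends on the unperturbed learner's behavior near ties, and it disappears against Exponential Weights. The same example shows that Theorem~\ref{thm:value}(ii)(c) cannot be extended to all empirical learners.

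\subsection{Grade inflation is optimal for a sender who wants a high mean}
The next two theorems use one observation. Take a plan with total $\mu$ and measure $\nu$, and a closed set $B$ of beliefs. Let $x_j$ be the last nonzero point of path $j$ with $[x_j]\in B$, or $x_j=0$ if there is none. Since paths are nondecreasing,
\begin{equation}\label{eq:last}
\nu(B\times\Omega)\le\sum_j|x_j|\qquad\text{and}\qquad\sum_jx_j\le\mu .
\end{equation}
The nonzero $x_j$ can be completed to a static scheme. So the sender cannot put a learner's belief in $B$ more often than it could put a Bayesian's. Its advantage is that it may reach these bounds for many sets at once.

In a posterior-mean instance, the \emph{sorted path} has increments $\mu(\omega)e_\omega$ in decreasing order of score. Let $Q(\tau)$ be its mean at the point of mass $\tau\in(0,1]$. This is the average score of the best $\tau$-fraction of the prior. It is nonincreasing in $\tau$, and it is the largest mean of any $x$ with $0\le x\le\mu$ and $|x|=\tau$. The law of $Q(\tau)$ for uniform $\tau$ is the Hardy--Littlewood transform of the score distribution.

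\begin{theorem}\label{thm:sort}
Consider a posterior-mean instance in which $\lu(p,\omega)=w(y\cdot p)$ for a nondecreasing $w$. Then
\[
\OL(\mu)=\int_0^1w(Q(\tau))\,d\tau,
\]
and the plan consisting of the sorted path is optimal.
\end{theorem}
\begin{proof}
The sorted path has the stated value. For any plan with total $\mu$, apply \eqref{eq:last} to $B=\{p:y\cdot p\ge c\}$, and let $x=\sum_jx_j$. If $x\ne0$, then $x\le\mu$ has mean at least $c$, so $Q(\tau)\ge c$ for all $\tau\le|x|$. Hence $\nu(B\times\Omega)$ is at most the Lebesgue measure of $\{\tau:Q(\tau)\ge c\}$. As $c$ is arbitrary, the mean under the sorted path first-order stochastically dominates the mean under $\nu$. Lemma~\ref{lem:dense} completes the proof.
\end{proof}

By the proof of Theorem~\ref{thm:value}(i), rotations of the sorted path approach this value. In each phase they give every state its own label. When the phase ends, each label is handed down to the next lower state, the lowest is retired, and the top state gets a rested label. The same policy is optimal for every nondecreasing $w$.

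\begin{example}
Let the scores be $0$ and $1$, with prior mean $0.3$. The receiver has three actions and switches at means $1/3$ and $2/3$. The sender's utilities from these actions are $0$, $1/2$ and $1$. Then $\OB(\mu)=0.45$. A static scheme can induce the top action with probability $0.45$, or at least the middle action with probability $0.9$, but not both. Grade inflation achieves both, and $\OL(\mu)=0.675$.
\end{example}

\subsection{The size of the gain and the number of signals}
\begin{theorem}\label{thm:gap}
Let $u$ be state-independent, and write $q=\OB(\mu)$. Then
\[
\OL(\mu)\le q+q\ln\frac1q\le q+\frac1e,
\]
where $0\ln(1/0)=0$. The first inequality is tight for every $q\in(0,1)$. If $u$ takes only the values $0$ and $1$, then $\OL(\mu)\le q$.
\end{theorem}
\begin{proof}
For $c\in(0,1]$, let $B$ be the closed set of beliefs that have a best response $a$ with $u(a)\ge c$. Take a plan with total $\mu$, and complete the vectors in \eqref{eq:last} to a static scheme. That scheme has classic utility at least $c\sum_j|x_j|$. Hence $\nu(\{\lu\ge c\})\le\min\{1,q/c\}$. Integrating over $c$ gives $\nu(\lu)\le q+q\ln(1/q)$. For $\{0,1\}$-valued $u$, the case $c=1$ gives $\nu(\lu)\le q$. Now apply Lemma~\ref{lem:dense}.

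In Example~\ref{ex:school} we have $Q(\tau)=\min\{1,q/\tau\}$, so Theorem~\ref{thm:sort} gives equality.
\end{proof}

In the classic model $|\Omega|$ signals suffice. Against a learner, no finite number need suffice for the exact value, even with two states. In Example~\ref{ex:school}, rotation uses signals optimally up to a logarithmic factor.

\begin{proposition}\label{prop:signals}
In Example~\ref{ex:school}, let $g=q\ln(1/q)$ and let the receiver be any empirical learner. Every strategy with $k\ge2$ signals has $\liminf_TU_T\le\OL(\mu)-g^3/(27k)$. Some strategy with at most $k$ signals has $\liminf_TU_T\ge\OL(\mu)-O((\log k)/k)$.
\end{proposition}
The proof is in Appendix~\ref{app:signals}.

\section{Conclusion and Discussion}
For receivers who judge signals by their track records, learning plausibility describes exactly which beliefs a sender can induce, and rotating the labels of a fixed scheme approaches all of them. The resulting gain over Bayesian persuasion lasts indefinitely. In smooth instances it is present whenever commitment has value, so the classic value is then not the long-run prediction for a patient sender facing such a receiver.

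Our value lets the sender choose how many signals to use. We have not determined the exact value for a prescribed number of signals. With finitely many actions, we also leave open the value against unperturbed empirical best response, and against Exponential Weights in degenerate instances. Finally, our program is infinite-dimensional in general, and it would be useful to know which classes besides posterior-mean problems reduce to a small one.

\appendix
\section{Missing Proofs from Section~\ref{sec:main}}
\subsection{Proof of Theorem~\ref{thm:value}(ii)(c)}\label{app:hedge}
We use the standard fact that Exponential Weights, with record $x$ and parameter $b$, chooses an action distributed as the maximizer of $v(a,x)+bG_a$, where the $G_a$ are independent standard Gumbel variables. The maximizer is almost surely unique. Let $\psi(x,b,G,\omega)$ be the minimum of $u(a,\omega)$ over the maximizers. The sender's expected utility in state $\omega$ is then $H(x,b,\omega)=\E_G\psi(x,b,G,\omega)$.

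Adding $\theta e_\omega$ to $x$, with $\theta\in[0,1]$, multiplies each choice probability by at least $e^{-1/b}$. So
\begin{equation}\label{eq:stable}
H(x+\theta e_\omega,b,\omega)\ge H(x,b,\omega)-1/b .
\end{equation}
Fix $\eps>0$ and choose $B$ with $\Pr[\|G\|_\infty>B]\le\eps$. In the first two steps, $G$ is a fixed vector with $\|G\|_\infty\le B$.

\paragraph{Step 1: moving the noise from the utilities to the record.}
By compactness, there are $c>0$ and finitely many beliefs $q_k$, with relatively open neighborhoods $O_k$ covering $\Delta(\Omega)$, such that every $p\in O_k$ satisfies:
\begin{itemize}
\item no action outside $\BR(q_k)$ is a $c$-best response to $p$;
\item $p(\omega)>c$ for each $\omega$ in the support of $q_k$.
\end{itemize}
Let $(\chi_k)$ be a Lipschitz partition of unity subordinate to this cover. By nondegeneracy, there is a vector $h_k\in\R^\Omega$, linear in $G$ and vanishing outside the support of $q_k$, such that $v(a,h_k)-G_a$ is constant over $a\in\BR(q_k)$. Put $h(p)=\sum_k\chi_k(p)h_k$. There is $C\ge B$, independent of $G$, such that $|h|\le C$ and $h$ is $C$-Lipschitz. The $\omega$-coordinate of $h(p)$ vanishes whenever $p(\omega)\le c$.

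Suppose that $2Cb\le c|x|$. Then $x+bh([x])$ is nonnegative and nonzero. We claim that
\begin{equation}\label{eq:absorb}
\BR\big(x+bh([x])\big)=\arg\max_a\{v(a,x)+bG_a\}.
\end{equation}
Both objectives are within $Cb$ of $v(a,x)$, so all their maximizers are $c$-best responses to $[x]$. These lie in $\bigcap_{k:\chi_k([x])>0}\BR(q_k)$. On that set the two objectives differ by a constant, which proves \eqref{eq:absorb}.

\paragraph{Step 2: making the perturbed record nondecreasing.}
Take $T$ so large that $2Cb_T\le c\eps T$. Fix a history of $T$ rounds, and let $X=\sum_{t\le T}e_{\omega^t}$. Call a round \emph{mature} if $|x^t|\ge\eps T$.

For a signal $s$ with at least one mature round, interpolate its mature rounds by a piecewise linear map $\tau\mapsto(x(\tau),b(\tau))$ on $[0,1]$. During round $t$, the vector $x$ moves from $x^t$ to $x^t+e_{\omega^t}$ while $b=b_t$. Between such rounds, $b$ rises while $x$ stays fixed. Let $g=b\,h([x])$. Almost everywhere,
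\[
|g'|\le Cb'+\frac{2Cb_T}{\eps T}|x'|,\qquad\text{so}\qquad\int_0^1|g'|\le Cb_T\Big(1+\frac2\eps\Big)=o(T).
\]
Define
\[
\rho(\tau)=\exp\Big(\frac2{c\eps T}\int_0^\tau|g'|\Big),\qquad\tilde x=\rho\cdot(x+g).
\]
Then $1\le\rho\le1+o(1)$. Writing coordinates as subscripts, we have
\[
\tilde x_\omega'=\rho\Big(x_\omega'+g_\omega'+\frac{2|g'|}{c\eps T}(x_\omega+g_\omega)\Big).
\]
On the set where $x_\omega\le c|x|$ we have $g_\omega=0$, and hence $g'_\omega=0$ almost everywhere on that set. Elsewhere $x_\omega+g_\omega\ge c\eps T/2$, so the last term is at least $|g'|$. In both cases $\tilde x'_\omega\ge x'_\omega\ge0$.

Preceded by a straight segment from $0$, the map $\tilde x$ is therefore a curve. Its endpoint is $x_s^{T+1}+o(T)$, uniformly in the history and in $G$. By \eqref{eq:absorb}, $\lu([\tilde x],\omega)=\psi(x,b,G,\omega)$. Apply Lemma~\ref{lem:curves} to these curves, one for each signal. Using $\tilde x'\ge x'$ and $\psi\ge0$, we get
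\[
\sum_{t\text{ mature}}\int_0^1\psi(x^t+\theta e_{\omega^t},b_t,G,\omega^t)\,d\theta\le\OL(\mu)\max_\omega\frac{X(\omega)}{\mu(\omega)}+o(T).
\]

\paragraph{Step 3: averaging.}
Average over $G$. The event $\|G\|_\infty>B$ contributes at most $\eps T$. At most $|S|(\eps T+1)$ rounds are not mature, and $\sum_{t\le T}1/b_t=o(T)$. With \eqref{eq:stable} we obtain, on every history,
\[
\sum_{t\le T}H(x^t,b_t,\omega^t)\le\OL(\mu)\max_\omega\frac{X(\omega)}{\mu(\omega)}+(|S|+1)\eps T+o(T).
\]
Taking expectations gives $\limsup_TU_T\le\OL(\mu)+(|S|+1)\eps$. Let $\eps\to0$. \qed

\section{Missing Proofs from Section~\ref{sec:app}}
\subsection{Proof of Proposition~\ref{prop:signals}}\label{app:signals}
Identify a belief with the probability $p$ of state $1$. The instance is smooth, $\lu(p,\omega)=p$ is a test function, and $\OL(\mu)=q+g$.

Apply Lemma~\ref{lem:rotation} to the sorted path, for which $J=1$ and $M=2$. By \eqref{eq:smooth}, the loss is at most $10\eps$ with $O(\eps^{-1}\log(1/\eps))$ signals. Taking $\eps$ of order $(\log k)/k$ proves the second claim for large $k$. For bounded $k$ it is trivial.

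For the first claim, let $\eps=q+g-\liminf_TU_T\ge0$. For a nonzero record $x$ with belief $p$, put $W(x)=|x|(p-p\ln p)$, and let $W(0)=0$. Where $p>0$, the partial derivatives of $W$ in the directions of states $0$ and $1$ are $p$ and $p-\ln p$. Both are at least $p$, and $W=0$ where $p=0$. Since one observation moves the belief by at most $1/(|x|+1)$,
\[
W(x+e_\omega)-W(x)\ge p-\frac1{|x|+1}.
\]
Summing over rounds gives $\sum_sW(x^t_s)\ge\sum_{\tau<t}p^\tau-k(1+\ln t)$. By \eqref{eq:smooth}, $\E\sum_sW(x_s^t)\ge(q+g-\eps-o(1))t$.

Let $\lambda(x)=|x|(q-p\ln q)$. This function is linear in $x$, and $\E\sum_s\lambda(x_s^t)=(q+g)(t-1)$. Moreover,
\[
\lambda(x)-W(x)=|x|\Big(q-p+p\ln\frac pq\Big)\ge\frac{|x|}2(p-q)^2,
\]
because the expression in parentheses and its derivative vanish at $p=q$, and its second derivative is $1/p\ge1$. Keeping only the signal sent in round $t$, we get
\[
\E\big[\,|x^t|(p^t-q)^2\big]\le(2\eps+o(1))\,t .
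\]

Set $\delta=g/(3k)$. At most $k(\delta T+1)$ rounds have $|x^t|\le\delta T$. Over the other rounds up to $T$, the expected sum of $(p^t-q)^2$ is at most $(\eps+o(1))T/\delta$. By the Cauchy--Schwarz inequality and \eqref{eq:smooth},
\[
g-\eps=\liminf_T\frac1T\sum_{t\le T}\E[p^t-q]\le\frac g3+\sqrt{\eps/\delta}.
\]
So $\eps\ge g/3$ or $\sqrt{\eps/\delta}\ge g/3$. In either case $\eps\ge g^3/(27k)$. \qed

\end{document}
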